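# On Bounding the Risk-Sensitive Cost of a Nonlinear System by the Linear Exponential Quadratic Gaussian Costs of its Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for risk-sensitive nonlinear control replace the true cost by the linear exponential quadratic Gaussian (LEQG) cost of a linearized system. We consider Gaussian noise, a convex quadratic state cost, and a continuously differentiable Lipschitz trajectory map whose linearizations all satisfy the LEQG feasibility condition with a uniform margin. We prove that the true cost of every command lies between two LEQG models. These are built around averaged trajectories by optimizing the two terms of the LEQG formula separately over the convex hull of the linearizations. The bounds are exact for linear dynamics. It follows that, under compact constraints on the Jacobians, the risk around the best reference trajectory is largest for a linear system. The proof moves the graph of the trajectory map by spacelike mean curvature flow.

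## Introduction

The risk-sensitive cost of a linear system with Gaussian noise and quadratic costs has a closed form (Jacobson, 1973; Whittle, 1981). The iterative linear exponential quadratic Gaussian algorithm (ILEQG) applies that formula to successive linearizations of a nonlinear system. Roulet et al. (2019) identified the surrogate objective behind this algorithm and analyzed a regularized version of its iterations. They compared the surrogate with the true cost only numerically. Yet a safety guarantee requires a bound on the true cost, which is governed by rare trajectories far from the linearization point.

We study two questions: (i) do the LEQG costs of the linearizations control the true cost, without assuming that the noise or the nonlinearity is small? (ii) can a nonlinear system be riskier than all of its linearizations? We assume a convex quadratic state cost and a continuously differentiable Lipschitz trajectory map. We also assume that the LEQG feasibility condition holds uniformly over all linearizations. These conditions are implied by those of Roulet et al.

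Our main result is Theorem 2.3. It bounds the true cost of every command, from above and from below, by the model that ILEQG uses, with each of its two terms optimized over the convex hull of the linearizations. No constant is lost, whatever the horizon and the dimension, and however small the feasibility margin is. The upper bound rests on Theorem 2.2, which gives nonlinear systems a counterpart of the tilted Gaussian distribution of LEQG control. Corollaries 2.4 and 2.5 then reduce two worst-case problems over nonlinear systems to linear ones.

The models are centered on averaged trajectories. These reduce to the noiseless trajectory under a reflection symmetry. In general we only bound their distance to it. The results concern the objective, and we make no claim on the convergence of the ILEQG iterates or on the cost of maximizing over the linearizations.

**Related work.** The log-determinant in the LEQG cost is the entropy that links risk-sensitive control to $H^\infty$ control (Glover and Doyle, 1988). Iterative versions of LEQG control were proposed by Farshidian and Buchli (2015), among others. For nonlinear systems, the true cost is related to a deterministic game in the small-noise limit (James, 1992; Fleming and McEneaney, 1995). Moehle (2021) bounds it through such a game for linear dynamics and convex costs.

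Gaussian concentration gives nonasymptotic bounds, at a loss. Let $\kappa<1$ be the squared gain of the system, normalized so that the LEQG problem breaks down at $\kappa=1$. The Herbst argument bounds the risk-sensitive cost by the expected cost divided by $1-\kappa$ (Aida et al., 1994). The inequality of Maurey and Pisier (Pisier, 1986) uses linearizations, but it multiplies the noise by $\pi/2$.

The closest result comes from convex geometry. In their work on a many-body Blaschke–Santaló inequality, Chen et al. (2026) prove a sharp bound on the pseudo-Euclidean volume of the graph of an odd contraction inside a centered pseudo-Euclidean ball. Integrating their bound over the radius gives one case of our upper bound: a symmetric system, a zero control deviation, and a target equal to the noiseless trajectory. We do not claim that case. We remove the symmetry, treat all commands and targets at once, and replace the volume bound by a pointwise domination of measures.

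The tools of the proof are borrowed from geometric analysis. The monotonicity formula is due to Huisken (1990), and its spacelike version to Thorpe (2012). Long-time existence of the flow is due to Li and Salavessa (2011); see also Lambert and Lotay (2021). The comparison of a Gaussian with a heat kernel is modeled on Perelman (2002). The proof of the logarithmic Sobolev inequality follows Hein and Naber (2014), and the equality case adapts a computation of Colding and Minicozzi (2012). In Euclidean signature, the analogue of our volume bound is the Gaussian waist inequality of Gromov (2003).

Notations and proofs are given in the Appendix.

## 1 Risk-sensitive control

**Problem formulation.** We use the setting of Roulet et al. (2019). The states $x_t\in\mathbb R^d$ and the controls $u_t\in\mathbb R^p$ satisfy
$$x_0=\hat x_0,\qquad x_{t+1}=\phi_t(x_t,u_t+w_t),\qquad t=0,\dots,\tau-1,$$
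with independent noises $w_t\sim\mathcal N(0,\sigma^2 I_p)$. Set $n=\tau p$, and write $\bar u,\bar w\in\mathbb R^n$ for the command and the noise. The trajectory map $\tilde x:\mathbb R^n\to\mathbb R^{\tau d}$ sends a command to its noiseless trajectory, so the noisy trajectory is $\tilde x(\bar u+\bar w)$. For $\theta>0$, the objective is
$$f_\theta(\bar u)=\eta_\theta(\bar u)+g(\bar u),\qquad \eta_\theta(\bar u)=\frac1\theta\log\mathbb E_{\bar w}\exp\theta h\big(\tilde x(\bar u+\bar w)\big).\tag{1}$$
The control cost $g$ is a convex quadratic. The state cost is $h(\bar x)=\frac12\|\bar x-\bar x^*\|_H^2$, for a target $\bar x^*$ and a matrix $H\succeq0$.

Our proofs use $\tilde x$ only as a map between Euclidean spaces. They therefore apply as well to the map from the noise to the states and controls of a system under a fixed feedback law, however the noise enters.

**Linear exponential quadratic Gaussian control.** Call a matrix $X\in\mathbb R^{n\times\tau d}$ *feasible* if $\theta\sigma^2XHX^\top\prec I_n$. For a feasible $X$, define $\Sigma(X)=(\sigma^{-2}I_n-\theta XHX^\top)^{-1}$ and
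$$Q_\theta(\bar x,X)=\max_{\bar w\in\mathbb R^n}\Big\{h(\bar x+X^\top\bar w)-\frac{\|\bar w\|^2}{2\theta\sigma^2}\Big\},\qquad D_\theta(X)=-\frac1{2\theta}\log\det\big(I_n-\theta\sigma^2XHX^\top\big).$$
A Gaussian integral gives
$$\frac1\theta\log\mathbb E_{\bar w}\exp\theta h(\bar x+X^\top\bar w)=Q_\theta(\bar x,X)+D_\theta(X).\tag{2}$$
The first term is the value of a deterministic game. It is jointly convex, as a maximum of convex functions. The second term accounts for the fluctuations. It is convex too, as (2) shows for $\bar x=\bar x^*$. If $X$ is not feasible, the left-hand side of (2) is infinite.

**Iterative linearization.** At a command $\bar u$, ILEQG sets $X=\nabla\tilde x(\bar u)$ and minimizes over the deviation $\bar v$ the model
$$m_{f_\theta}(\bar u+\bar v;\bar u)=Q_\theta\big(\tilde x(\bar u)+X^\top\bar v,X\big)+D_\theta(X)+g(\bar u+\bar v).\tag{3}$$
Its value at $\bar v=0$ is the surrogate of Roulet et al. Our questions can now be stated as follows.

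1. Which modification of (3) is a valid bound on $f_\theta(\bar u+\bar v)$ for all $\bar v$?
2. Is anything lost when a class of nonlinear systems is certified through such a bound?

## 2 Linearized bounds on the risk-sensitive cost

**Assumption 2.1.** *The map $\tilde x$ is continuously differentiable with a bounded gradient, and*
$$\kappa:=\theta\sigma^2\sup_{\bar u\in\mathbb R^n}\big\|\nabla\tilde x(\bar u)H\nabla\tilde x(\bar u)^\top\big\|<1.$$

Let $\tilde\sigma^2=\sigma^2/(1-\kappa)$, and let $\mathcal K$ be the closed convex hull of the gradients of $\tilde x$. This set is compact and all of its elements are feasible.

An *averaged trajectory at $\bar u$* is a vector $\bar x=\int\tilde x(\bar u+\bar w)\,\nu(d\bar w)$, where the probability measure $\nu$ has mean zero and covariance at most $\tilde\sigma^2I_n$. If $\nabla\tilde x$ is $L_{\tilde x}$-Lipschitz, Taylor's formula gives
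$$\|\bar x-\tilde x(\bar u)\|\le\tfrac12\,\tau p\,\tilde\sigma^2L_{\tilde x}.\tag{4}$$
We call the system *symmetric at $\bar u$* if the map $\bar w\mapsto\tilde x(\bar u+\bar w)-\tilde x(\bar u)$ is odd.

### 2.1 A dominating distribution

For linear dynamics, tilting the noise by the exponential of the centered cost and dividing by $e^{\theta D_\theta(X)}$ produces the distribution $\mathcal N(0,\Sigma(X))$. For nonlinear dynamics we perform the same operation, with $X$ the linearization along the realized trajectory. The resulting measure is dominated by a probability distribution that satisfies the logarithmic Sobolev inequality of $\mathcal N(0,\Sigma(X))$, with $X$ again evaluated locally.

**Theorem 2.2.** *Under Assumption 2.1, fix a command $\bar u$ and write $X_{\bar w}=\nabla\tilde x(\bar u+\bar w)$. There is a probability measure $\nu$ on $\mathbb R^n$, with mean zero and covariance at most $\tilde\sigma^2I_n$, such that the following holds for $\bar x^+=\int\tilde x(\bar u+\bar w)\,\nu(d\bar w)$.*

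*(i) As measures on $\mathbb R^n$,*
$$\exp\Big(\frac\theta2\|\tilde x(\bar u+\bar w)-\bar x^+\|_H^2-\theta D_\theta(X_{\bar w})\Big)\,\mathcal N(0,\sigma^2I_n)(d\bar w)\ \le\ \nu(d\bar w).$$

*(ii) For every bounded $C^1$ function $\varphi$ with a bounded gradient,*
$$\operatorname{Ent}_\nu(e^\varphi)\le\frac12\int\nabla\varphi(\bar w)^\top\Sigma(X_{\bar w})\nabla\varphi(\bar w)\,e^{\varphi(\bar w)}\,\nu(d\bar w).$$

*(iii) Equality holds in (i) if and only if $H^{1/2}\tilde x$ is affine.*

The construction is geometric. Equip the space of noises and weighted trajectories with the indefinite form $\sigma^{-2}\|\bar w\|^2-\theta\|\bar x\|_H^2$. Feasibility says that the graph of the trajectory map is spacelike, meaning that the form is positive definite on its tangent spaces. The induced metric is $\Sigma(X)^{-1}$, and its volume element is proportional to $e^{-\theta D_\theta(X)}$. We move the graph by mean curvature for one unit of time and take for $\nu$ a heat kernel of the moving graph.

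### 2.2 Model bounds

**Theorem 2.3.** *Under Assumption 2.1, for every command $\bar u$ there are averaged trajectories $\bar x^-,\bar x^+$ at $\bar u$ such that the following holds for all $\bar v\in\mathbb R^n$.*

*(i) The true risk-sensitive cost satisfies*
$$\min_{X\in\mathcal K}Q_\theta(\bar x^-+X^\top\bar v,X)+\min_{X\in\mathcal K}D_\theta(X)\ \le\ \eta_\theta(\bar u+\bar v)\ \le\ \max_{X\in\mathcal K}Q_\theta(\bar x^++X^\top\bar v,X)+\max_{X\in\mathcal K}D_\theta(X).\tag{5}$$

*(ii) In the upper bound, the determinant can be evaluated along the realized trajectory:*
$$\frac1\theta\log\mathbb E_{\bar w}\exp\theta\Big[h\big(\tilde x(\bar u+\bar v+\bar w)\big)-D_\theta\big(\nabla\tilde x(\bar u+\bar v+\bar w)\big)\Big]\le\max_{X\in\mathcal K}Q_\theta(\bar x^++X^\top\bar v,X).$$

*If the system is symmetric at $\bar u$, one can take $\bar x^-=\bar x^+=\tilde x(\bar u)$.*

For affine dynamics, both sides of (5) reduce to the exact formula (2). By convexity, each maximum in (5) is a supremum over actual linearizations.

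Let $m^-(\bar v)$ and $m^+(\bar v)$ be the two sides of (5), increased by $g(\bar u+\bar v)$. The function $m^+$ is a convex upper bound on the true objective over the whole space. Any step $\bar v$, such as an ILEQG step, satisfies
$$f_\theta(\bar u+\bar v)-\inf f_\theta\le m^+(\bar v)-\inf m^-,$$
and it decreases the true objective whenever $m^+(\bar v)<m^-(0)$.

Part (ii) gives a safety bound. By Markov's inequality, with probability at least $1-\delta$,
$$h\big(\tilde x(\bar u+\bar v+\bar w)\big)\le\max_{X\in\mathcal K}Q_\theta(\bar x^++X^\top\bar v,X)+D_\theta\big(\nabla\tilde x(\bar u+\bar v+\bar w)\big)+\frac1\theta\log\frac1\delta .$$

### 2.3 Worst-case analysis

Let $\mathcal J_0,\dots,\mathcal J_{\tau-1}$ be nonempty compact sets of pairs of matrices. Consider all continuously differentiable dynamics $x_{t+1}=\psi_t(x_t,w_t)$ whose Jacobians $(\nabla_x\psi_t^\top,\nabla_w\psi_t^\top)$ lie in $\mathcal J_t$ everywhere. We measure their risk around the best reference trajectory,
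$$\mathcal R_\theta(\psi)=\inf_{\bar r\in\mathbb R^{\tau d}}\frac1\theta\log\mathbb E\exp\frac\theta2\|\bar x-\bar r\|_H^2 .$$

**Corollary 2.4.** *For every $\theta>0$, the supremum of $\mathcal R_\theta$ over these dynamics is attained by a linear system $x_{t+1}=A_tx_t+C_tw_t$ with deterministic $(A_t,C_t)\in\mathcal J_t$. If the supremum is finite, then for every maximizer the weighted trajectory $H^{1/2}\bar x$ is an affine function of the noise.*

Any bound on $\mathcal R_\theta$ that holds for deterministic time-varying gains therefore holds for the whole nonlinear class. With commands and targets, a similar reduction holds up to an additive constant when the uncertainty is unstructured.

**Corollary 2.5.** *Given matrices $X_0,U,V$, let $\mathcal B=\{X_0+U\Delta V:\|\Delta\|\le1\}$, and suppose that $\kappa_{\mathcal B}=\theta\sigma^2\max_{X\in\mathcal B}\|XHX^\top\|<1$. Consider all $C^1$ maps $\tilde x$, causal or not, that are symmetric at $\bar u$, have a prescribed value $\tilde x(\bar u)$, and have their gradients in $\mathcal B$. Define $m^+$ with $\mathcal B$ in place of $\mathcal K$ and with $\bar x^+=\tilde x(\bar u)$. Then for every $\bar v$,*
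$$m^+(\bar v)-\frac1\theta\log\frac1{1-\kappa_{\mathcal B}}\ \le\ \max_{\tilde x\text{ affine}}f_\theta(\bar u+\bar v)\ \le\ \sup_{\tilde x}f_\theta(\bar u+\bar v)\ \le\ m^+(\bar v).$$

A minimizer of the convex function $m^+$ is thus minimax optimal for this nonlinear class, up to a constant that depends only on $\theta$ and $\kappa_{\mathcal B}$.

## 3 Examples

### 3.1 Two applications

**Pendulum.** The discretized pendulum of Roulet et al. has odd dynamics. If it starts at rest in the bottom position, it is symmetric at $\bar u=0$. The gradient of its trajectory is affine in the cosine of each successive angle. By convexity, the gain and both maxima in (5) are at most their largest values over the linear systems in which every cosine is replaced by $\pm1$. When $\theta$ is small enough for these systems to be feasible, Theorem 2.3 with $\bar x^+=0$ gives an explicit upper bound for every command and every target.

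In the remaining examples we take $\theta=\sigma=1$, $H=I$ and $\bar u=\bar v=0$.

**A resonant mode.** Let $\tilde x$ be odd and let $\bar x^*=0$. Suppose that every linearization has one squared singular value at most $\kappa$ and $N$ others at most $\epsilon<\kappa$, the rest being zero. Theorem 2.3 gives
$$\eta_1(0)\le-\tfrac12\log(1-\kappa)-\tfrac N2\log(1-\epsilon),$$
and a linear system attains this value. The Herbst and Poincaré inequalities give $(\kappa+N\epsilon)/(2(1-\kappa))$. When $\epsilon\to0$ and $N\epsilon\to\infty$, their bound is too large by the factor $1/(1-\kappa)$. The Maurey–Pisier bound for this class is infinite as soon as $\kappa\ge4/\pi^2$.

### 3.2 The form of the bounds

**The trajectory must be averaged.** Let $\tilde x(v)=\big(sv;\ \epsilon\sqrt{1+\|v\|^2}\big)$, with $s,\epsilon>0$ and $s^2+\epsilon^2<1$. As $n\to\infty$ we have $\max_{\mathcal K}D_1=-\frac n2\log(1-s^2)+O(1)$. For the target $\bar x^*=(0;\epsilon\alpha)$, a change of variables gives
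$$\eta_1(0)=-\frac n2\log(1-s^2)+\log\mathbb E\exp\frac{\epsilon^2}2\Big(\sqrt{1+\|w\|^2/(1-s^2)}-\alpha\Big)^2 .$$
If $\alpha\le\sqrt{n+1}$, Jensen's inequality shows that the last term grows at least linearly in $n$. The noiseless trajectory and the mean trajectory are both targets of this form, and $Q_1(\bar x^*,X)=0$. Hence neither can replace $\bar x^+$ in general.

**The Jacobians cannot be treated as arbitrary state-dependent gains.** Let $x_1=w_0\in\mathbb R^n$ and $x_2=a^\top x_1$, with $\|a\|\le s<1$ and a cost on $x_2$ only. By Corollary 2.4, the risk is at most $-\frac12\log(1-s^2)$ even if $x_2$ is replaced by any $s$-Lipschitz $C^1$ function of $x_1$. The gain $a=\pm s\,x_1/\|x_1\|$, with the sign of the first coordinate of $x_1$, produces $n$ times this risk. So the corollary cannot be proved by an argument that only uses pointwise bounds on state-dependent gains.

**The two maxima cannot be merged.** Take a smooth odd function $k$, with $k'$ compactly supported, such that $\mathbb E\exp(k(w_0)-k'(w_0)^2/2)>1$ for a standard normal $w_0$. A steep smoothing of the sign function works, since the expectation then approaches $\cosh 1$.

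Let $\beta$ be large and $N=\lceil\beta^6\rceil$. Let $S:\mathbb R^N\to\mathbb R^N$ be odd, $C^1$, 1-Lipschitz, bounded by $3\sqrt N$, and equal to the identity on the ball of radius $2\sqrt N$. Set $\bar x^*=0$ and
$$\tilde x(v_0,v')=\Big(\beta+k(v_0)/\beta\,;\ \sqrt{\beta^2-k'(v_0)^2}\;S(v')/\sqrt N\Big).$$
This system is symmetric at $0$. In $X=\nabla\tilde x(v_0,v')$, the first row has norm $O(1/\beta)$. The remaining block has $N$ singular values, each at most $\sqrt{(\beta^2-k'(v_0)^2)/N}$. Therefore, uniformly in $(v_0,v')$ as $\beta\to\infty$,
$$Q_1(\tilde x(0),X)=\tfrac12\big(\beta^2+k'(v_0)^2\big)+o(1),\qquad D_1(X)\le\tfrac12\big(\beta^2-k'(v_0)^2\big)+o(1).$$
It follows that $\max_{\mathcal K}(Q_1+D_1)\le\beta^2+o(1)$. On the other hand, $h(\tilde x(\bar w))-\beta^2$ tends to $k(w_0)-k'(w_0)^2/2$ in probability. By Fatou's lemma, $\liminf(\eta_1(0)-\beta^2)>0$. For large $\beta$ the true cost thus exceeds the maximum of the sum.

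## 4 Conclusion

Under a uniform feasibility condition, we related the LEQG models to the true risk-sensitive cost. We obtained (i) a probability distribution that dominates the tilted noise, normalized by the local determinant; (ii) upper and lower bounds for all commands, which are exact for linear dynamics; and (iii) an exact reduction of the worst-case risk around the best reference trajectory to linear time-varying systems. Without symmetry, the trajectory $\bar x^+$ is defined through a parabolic equation. Computing it efficiently, beyond the estimate (4), remains open.

## Appendix A. Notations

### A.1 General conventions

The gradient of a map $F:\mathbb R^n\to\mathbb R^m$ is its transposed Jacobian, an $n\times m$ matrix. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\bar x\|_H^2=\bar x^\top H\bar x$. For a positive function $f$,
$$\operatorname{Ent}_\nu(f)=\int f\log f\,d\nu-\Big(\int f\,d\nu\Big)\log\int f\,d\nu .$$

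### A.2 Normalization

Fix $\bar u$, let $m=\tau d$, and define
$$F(v)=\sqrt\theta\,H^{1/2}\big(\tilde x(\bar u+\sigma v)-\bar x^*\big).$$
Under Assumption 2.1, $F$ is $C^1$ and $\sqrt\kappa$-Lipschitz. For $\|Y\|<1$, set
$$q(b,Y)=\tfrac12\max_{w}\big\{\|b+Y^\top w\|^2-\|w\|^2\big\},\qquad\Psi(Y)=-\tfrac12\log\det(I_n-YY^\top).$$
Let $Y=\sigma\sqrt\theta\,XH^{1/2}$, $c=\sqrt\theta H^{1/2}(\bar x-\bar x^*)$ and $\bar v=\sigma a$. With $w\sim\mathcal N(0,I_n)$, we then have
$$\theta\eta_\theta(\bar u+\bar v)=\log\mathbb E\,e^{\|F(a+w)\|^2/2},\qquad\theta Q_\theta(\bar x+X^\top\bar v,X)=q(c+Y^\top a,Y),\qquad\theta D_\theta(X)=\Psi(Y).$$
As $X$ ranges over $\mathcal K$, the matrix $Y$ ranges over the closed convex hull $\mathcal K_F$ of the gradients of $F$. We write $G=I_n-\nabla F\nabla F^\top$.

### A.3 Spacelike graphs

Let $\mathbb R^{n,m}$ be $\mathbb R^n\times\mathbb R^m$ with the form $\langle(v,y),(v',y')\rangle=v^\top v'-y^\top y'$. On the graph $z(v)=(v,F(v))$, this form induces the Riemannian metric $G$, with volume element $d\mathrm{vol}=\sqrt{\det G}\,dv$.

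Every vector $\xi$ splits into a tangential part $\xi^\parallel$ and a normal part $\xi^\perp$. Since the form has signature $(n,m)$, *it is negative definite on the normal spaces*. For a smooth graph, we denote by $\mathbf g$ the metric, by $\Delta$ its Laplacian, by $\mathrm{II}$ the second fundamental form, and by $\mathbf H=\mathbf g^{ij}\mathrm{II}_{ij}=\Delta z$ the mean curvature vector.

## Appendix B. Dominating distribution proofs

Parts (i) and (ii) of Theorem 2.2 are the following proposition, after the change of variables $\bar w=\sigma v$.

**Proposition B.1.** *Let $F:\mathbb R^n\to\mathbb R^m$ be $C^1$ and $\sqrt\kappa$-Lipschitz, with $\kappa<1$. There is a probability measure $\nu$ with mean zero and covariance at most $(1-\kappa)^{-1}I_n$ such that, for $c=\int F\,d\nu$,*
$$(2\pi)^{-n/2}\exp\Big(\tfrac12\|F(v)-c\|^2-\tfrac12\|v\|^2\Big)\sqrt{\det G(v)}\,dv\le\nu(dv),\tag{6}$$
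*and, for every bounded $C^1$ function $\varphi$ with a bounded gradient,*
$$\operatorname{Ent}_\nu(e^\varphi)\le\frac12\int\nabla\varphi^\top G^{-1}\nabla\varphi\;e^\varphi\,d\nu.\tag{7}$$

We first record two standard facts on (7).

First, it suffices to prove (7) for $\varphi\in C_c^\infty$. The general case follows by mollification, cutoff and dominated convergence.

Second, (7) implies that every $\nu$-integrable $C^1$ function $\varphi$ satisfies
$$\log\int e^\varphi\,d\nu\le\int\varphi\,d\nu+\frac12\sup_v\nabla\varphi(v)^\top G(v)^{-1}\nabla\varphi(v).\tag{8}$$
Indeed, suppose that the supremum is finite. If $\varphi$ is bounded, then (7) applied to $\lambda\varphi$ shows that the derivative of $\lambda\mapsto\lambda^{-1}\log\int e^{\lambda\varphi}d\nu$ is at most the last term of (8). Integrating over $\lambda\in(0,1)$ gives the claim. If $\varphi$ is unbounded, apply this to $R\tanh(\varphi/R)$, let $R\to\infty$, and use Fatou's lemma.

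In particular, a measure with mean zero that satisfies (7) also satisfies
$$\int e^{a^\top v}\,\nu(dv)\le\exp\frac{\|a\|^2}{2(1-\kappa)}\qquad\text{for all }a\in\mathbb R^n.\tag{9}$$
This gives the bound on the covariance.

### B.1 Smooth periodic maps

We may assume $n\ge2$. If $n=1$, we add a variable on which $F$ does not depend and take a marginal at the end. We use the following case of Theorem 1.1(1) of Li and Salavessa (2011).

**Theorem B.2 (Li and Salavessa).** *Let $\mathbb T^n$ be a flat torus with $n\ge2$, and let $F:\mathbb T^n\to\mathbb R^m$ be smooth with $\|\nabla F\|<1$. Equip $\mathbb T^n\times\mathbb R^m$ with the difference of the two flat metrics. Then the smooth mean curvature flow of the graph of $F$ exists for all $t\ge0$ and remains a spacelike graph.*

*Proof of Proposition B.1 for smooth periodic $F$.*

**Step 1: the measure.** Lift the flow to $\mathbb R^{n,m}$ and halve its speed. We obtain embeddings $z_t:\mathbb R^n\to\mathbb R^{n,m}$, for $t\in[0,1]$, such that
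$$z_0(y)=(y,F(y)),\qquad\partial_tz_t=\tfrac12\mathbf H=\tfrac12\Delta z_t,$$
and such that $z_t(y)-(y,0)$ is periodic. The image of $z_t$ is the graph of a smooth periodic map $F_t$. By compactness, the maps $F_t$ have a common Lipschitz constant $\ell<1$.

Let $\square=\partial_t-\frac12\Delta$. This operator is uniformly parabolic on $\mathbb R^n\times[0,1]$, with smooth periodic coefficients. By standard linear theory (Friedman, 1964), the solution of $\square f=0$ with initial value $f_0$ is $P_tf_0$, where $P_t$ is a Markov kernel with Gaussian tails. Uniqueness and the comparison principle hold for functions of polynomial growth. If $f_0$ and all its derivatives are bounded, the same is true of the solution.

Let $c=F_1(0)$, and let $y_*$ be the point with $z_1(y_*)=(0,c)$. Define $\nu$ by
$$\int f_0\,d\nu=(P_1f_0)(y_*).$$
The coordinates of $z_t$ solve $\square z=0$, so $\int z_0\,d\nu=(0,c)$. Thus $\nu$ has mean zero and $\int F\,d\nu=c$.

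In the next two steps, gradients, Hessians and their norms $|\cdot|$ refer to the metric $\mathbf g$ induced by $z_t$. The flow equation and the Gauss equation give
$$\partial_t\mathbf g_{ij}=-\langle\mathbf H,\mathrm{II}_{ij}\rangle,\qquad\partial_t\,d\mathrm{vol}=-\tfrac12\langle\mathbf H,\mathbf H\rangle\,d\mathrm{vol},\qquad\mathrm{Ric}_{ij}=\langle\mathbf H,\mathrm{II}_{ij}\rangle-\mathbf g^{kl}\langle\mathrm{II}_{ik},\mathrm{II}_{jl}\rangle.\tag{10}$$

**Step 2: domination.** For $t<1$, set
$$s=1-t,\qquad\xi=z_t-(0,c),\qquad\rho=\langle\xi,\xi\rangle,\qquad\Phi=(2\pi s)^{-n/2}e^{-\rho/(2s)} .$$
We have $\partial_t\rho=\langle\xi,\mathbf H\rangle$, $\Delta\rho=2n+2\langle\xi,\mathbf H\rangle$ and $|\nabla\rho|^2=4\langle\xi^\parallel,\xi^\parallel\rangle$. Hence
$$\frac{\partial_t\Phi}{\Phi}=\frac n{2s}-\frac{\rho}{2s^2}-\frac{\langle\xi,\mathbf H\rangle}{2s},\qquad\frac{\Delta\Phi}{2\Phi}=-\frac n{2s}-\frac{\langle\xi,\mathbf H\rangle}{2s}+\frac{\langle\xi^\parallel,\xi^\parallel\rangle}{2s^2}.$$
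Adding these identities gives
$$\partial_t\Phi+\tfrac12\Delta\Phi-\tfrac12\langle\mathbf H,\mathbf H\rangle\Phi=-\tfrac12\Big\langle\mathbf H+\frac{\xi^\perp}s,\ \mathbf H+\frac{\xi^\perp}s\Big\rangle\Phi\ \ge0,\tag{11}$$
because the form is negative definite on the normal spaces.

Take $f_0\in C_c^\infty$ with $f_0\ge0$. Let $f_t=P_tf_0$ and $M(t)=\int f_t\,\Phi\,d\mathrm{vol}$. The function $\Phi$ has Gaussian decay, so we may differentiate under the integral and integrate by parts. By (10) and (11),
$$M'(t)=\int f_t\Big(\partial_t\Phi+\tfrac12\Delta\Phi-\tfrac12\langle\mathbf H,\mathbf H\rangle\Phi\Big)d\mathrm{vol}\ \ge0 .$$

To compute the limit at $t=1$, let $\tilde f_t$ denote $f_t$ in the graph coordinate $v$, and let $G_t=I_n-\nabla F_t\nabla F_t^\top$, with Euclidean gradients. The substitution $v=\sqrt s\,w$ gives
$$M(t)=(2\pi)^{-n/2}\int\tilde f_t(\sqrt s\,w)\exp\Big(\frac{\|F_t(\sqrt s\,w)-c\|^2}{2s}-\frac{\|w\|^2}2\Big)\sqrt{\det G_t(\sqrt s\,w)}\,dw .$$
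Since $F_t(0)-c=O(s)$, we have $\|F_t(\sqrt s\,w)-c\|/\sqrt s\le\ell\|w\|+O(\sqrt s)$. Moreover the exponent converges to $-\frac12w^\top G_1(0)w$. Dominated convergence yields $M(t)\to\tilde f_1(0)=\int f_0\,d\nu$. Therefore $M(0)\le\int f_0\,d\nu$, which is (6).

**Step 3: the logarithmic Sobolev inequality.** By (10), the tensor $\mathbf T=\partial_t\mathbf g+\mathrm{Ric}$ has components $-\mathbf g^{kl}\langle\mathrm{II}_{ik},\mathrm{II}_{jl}\rangle$. It is positive semidefinite, again by the sign of the form on the normal spaces.

Take $\varphi\in C_c^\infty$, and let $f_t=P_tf_0$ with $f_0=e^\varphi$. This solution is bounded and bounded away from zero, and it has bounded derivatives. Bochner's formula gives $\square|\nabla f|^2=-|\nabla^2f|^2-\mathbf T(\nabla f,\nabla f)$. Consequently,
$$\square\frac{|\nabla f|^2}{f}=-\frac1f\Big|\nabla^2f-\frac{df\otimes df}f\Big|^2-\frac{\mathbf T(\nabla f,\nabla f)}f\le0 .$$
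By the comparison principle, $|\nabla f_t|^2/f_t\le W_t$, where $W_t=P_t(|\nabla f_0|^2/f_0)$. Since $\square(f\log f)=-|\nabla f|^2/(2f)$, we get
$$\square\Big(f\log f+\frac t2W\Big)=\frac12\Big(W-\frac{|\nabla f|^2}f\Big)\ge0 .$$
A second use of the comparison principle gives $f_1\log f_1+\frac12W_1\ge P_1(f_0\log f_0)$. The metric at time $0$ is $G$, so this inequality at the point $y_*$ is (7). ∎

### B.2 General maps

*Proof of Proposition B.1.* Choose a smooth periodic 1-Lipschitz function on $\mathbb R$ that equals the identity on $[-j,j]$, and let $\pi_j$ apply it to each coordinate. Let $F^{(j)}$ be a mollification of $F\circ\pi_j$ at scale $1/j$. The maps $F^{(j)}$ are smooth, periodic and $\sqrt\kappa$-Lipschitz. They converge to $F$, together with their gradients, uniformly on compact sets.

Let $\nu_j$ be the measure constructed for $F^{(j)}$ in Section B.1. By (9), the measures $\nu_j$ have uniformly sub-Gaussian tails. A subsequence therefore converges weakly to a probability measure $\nu$ with mean zero. Along this subsequence $\int F^{(j)}d\nu_j\to\int F\,d\nu$, because the maps $F^{(j)}$ have a common linear growth bound.

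Inequality (6), tested against a nonnegative continuous function with compact support, passes to the limit. So does (7) for $\varphi\in C_c^\infty$, since the metrics converge uniformly on the support of $\varphi$. ∎

### B.3 The equality case

For $y\in\mathbb R^{n,m}$, define the following integral over the graph of $F$:
$$I_F(y)=(2\pi)^{-n/2}\int e^{-\langle z-y,z-y\rangle/2}\,d\mathrm{vol}.$$
The function $c\mapsto\log I_F(a,c)$ is the sum of $\frac12\|c\|^2$ and a log-Laplace transform, so it is 1-strongly convex. Proposition B.1 applied to $F(a+\cdot)$ shows that
$$\min_{c\in\mathbb R^m}I_F(a,c)\le1\qquad\text{for every }a\in\mathbb R^n.\tag{12}$$

**Proposition B.3.** *Let $F$ be as in Proposition B.1. If $\min_cI_F(0,c)=1$, then $F$ is affine.*

*Proof.* After adding a constant to $F$, we may assume that the minimum is attained at $c=0$. Fix $y\in\mathbb R^{n,m}$ and $\chi\in C_c^1(\mathbb R^n)$. For small $|\epsilon|$, the map $z+\epsilon\chi y$ parametrizes the graph of a $C^1$ map $F^\epsilon$ with Lipschitz constant less than one.

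The function $J(\epsilon,c)=\log I_{F^\epsilon}(0,c)$ is smooth, with $J(0,0)=0$ and $\nabla_cJ(0,0)=0$. By (12) and strong convexity,
$$0\ge\min_cJ(\epsilon,c)\ge J(\epsilon,0)-\tfrac12\|\nabla_cJ(\epsilon,0)\|^2=\epsilon\,\partial_\epsilon J(0,0)+O(\epsilon^2).$$
This holds for both signs of $\epsilon$, so $\partial_\epsilon J(0,0)=0$. Writing $\nabla\chi$ for the intrinsic gradient, viewed as a tangent vector, we obtain
$$\int\big(\langle\nabla\chi,y\rangle-\chi\langle z,y\rangle\big)e^{-\langle z,z\rangle/2}\,d\mathrm{vol}=0 .$$

The weight has Gaussian decay, so this identity extends to $\chi=\exp(r\langle z,y\rangle-r^2\langle y,y\rangle/2)$ for any $r\ge0$. For this function $\nabla\chi=r\chi\,y^\parallel$, and we get
$$\frac d{dr}I_F(ry)=(2\pi)^{-n/2}\int\langle z-ry,y\rangle\,\chi\,e^{-\langle z,z\rangle/2}\,d\mathrm{vol}=-r\,(2\pi)^{-n/2}\int\langle y^\perp,y^\perp\rangle\,\chi\,e^{-\langle z,z\rangle/2}\,d\mathrm{vol}\ \ge0 .$$

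Given $a\in\mathbb R^n$, use (12) to choose $y=(a,c_a)$ with $I_F(y)\le1=I_F(0)$. The derivative above must then vanish on $[0,1]$, so $y^\perp=0$ everywhere. This means that $\nabla F(v)^\top a=c_a$ for all $v$. Since $a$ is arbitrary, $\nabla F$ is constant. ∎

*Proof of Theorem 2.2(iii).* If $F$ is affine, then $c=F(0)$ and the left-hand side of (6) has mass one. Equality follows.

Conversely, suppose that (6) is an equality. Then $I_F(0,c)=1$ and $\nabla_cI_F(0,c)=\int(c-F)\,d\nu=0$. By convexity, $c$ minimizes $I_F(0,\cdot)$, and Proposition B.3 applies. ∎

## Appendix C. Model bounds proofs

### C.1 Upper bound in Theorem 2.3

For $a\in\mathbb R^n$ and $b\in\mathbb R^m$, define
$$\Lambda(a,b)=\log\mathbb E\exp\Big(\tfrac12\|F(a+w)+b\|^2-\Psi(\nabla F(a+w))\Big),\qquad\Gamma(a,b)=\max_{Y\in\mathcal K_F}q(b+Y^\top a,Y).$$
Let $\nu$ and $c$ be given by Proposition B.1. We claim that
$$\Lambda(a,b-c)\le\Gamma(a,b)\qquad\text{for all }a,b.\tag{13}$$

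The function $\varphi(v)=a^\top v+b^\top(F(v)-c)$ has mean zero under $\nu$, and
$$\tfrac12\|F(v)-c+b\|^2-\tfrac12\|v-a\|^2=\tfrac12\|F(v)-c\|^2-\tfrac12\|v\|^2+\varphi(v)+\tfrac12\big(\|b\|^2-\|a\|^2\big).$$
Since $e^{-\Psi(\nabla F)}=\sqrt{\det G}$, inequality (6) gives
$$\Lambda(a,b-c)\le\tfrac12\big(\|b\|^2-\|a\|^2\big)+\log\int e^\varphi\,d\nu .$$
We have $\nabla\varphi=a+\nabla F\,b$, so (8) gives
$$\Lambda(a,b-c)\le\tfrac12\max_{Y\in\mathcal K_F}\Big\{\|b\|^2-\|a\|^2+(a+Yb)^\top(I_n-YY^\top)^{-1}(a+Yb)\Big\}.$$
The expression in braces equals $\max_v\{\|b+Y^\top v\|^2-\|v-a\|^2\}$, which is $2q(b+Y^\top a,Y)$. This proves (13).

Taking $b=c$ in (13) gives part (ii) of the theorem, with $\bar x^+$ as in Theorem 2.2. Bounding $\Psi$ by its maximum over $\mathcal K_F$ gives the upper bound in (5).

Suppose now that the system is symmetric, so that $F(v)+F(-v)=2c_0$ with $c_0=F(0)$. Then $\nabla F$ is even. The substitution $w\mapsto-w$ and (13) give
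$$\Lambda(a,b+c-2c_0)=\Lambda(-a,-b-c)\le\Gamma(-a,-b)=\Gamma(a,b).$$
The function $\Lambda(a,\cdot)$ is convex, and $b-c_0$ is the midpoint of $b-c$ and $b+c-2c_0$. Hence (13) also holds with $c_0$ in place of $c$, and we can take $\bar x^+=\tilde x(\bar u)$. ∎

### C.2 Lower bound in Theorem 2.3

Let $Y_0$ minimize $\Psi$ over $\mathcal K_F$, and let $S=(I_n-Y_0Y_0^\top)^{-1}$. Then $S\preceq(1-\kappa)^{-1}I_n$ and $\nabla\Psi(Y_0)=SY_0$. Optimality gives $\operatorname{Tr}\big((Y-Y_0)^\top SY_0\big)\ge0$ for all $Y\in\mathcal K_F$. Consequently,
$$\operatorname{Tr}(Y^\top SY)\ge\operatorname{Tr}(Y_0^\top SY_0)=\operatorname{Tr}S-n\qquad\text{for all }Y\in\mathcal K_F.\tag{14}$$
Let $\bar x^-$ be the averaged trajectory for the distribution $\mathcal N(0,\sigma^2S)$. It equals $\tilde x(\bar u)$ in the symmetric case. Its normalized version is $c^-=\mathbb E\,F(\zeta)$, where $\zeta\sim\mathcal N(0,S)$.

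Fix $a,\mu\in\mathbb R^n$ and let $Z=F(a+\mu+\zeta)$. The Gibbs variational inequality, applied with the distribution $\mathcal N(\mu,S)$, gives
$$\log\mathbb E\,e^{\|F(a+w)\|^2/2}\ge\tfrac12\|\mathbb EZ\|^2+\tfrac12\mathbb E\|Z-\mathbb EZ\|^2-\tfrac12\|\mu\|^2-\tfrac12\big(\operatorname{Tr}S-n-\log\det S\big).$$

Gaussian integration by parts gives $\mathbb E[\zeta Z^\top]=S\bar Y$, where $\bar Y=\mathbb E\nabla F(a+\mu+\zeta)$ belongs to $\mathcal K_F$. The orthogonal projection of $Z$ on the linear functions of $\zeta$ is therefore $\bar Y^\top\zeta$. By (14),
$$\mathbb E\|Z-\mathbb EZ\|^2\ge\operatorname{Tr}(\bar Y^\top S\bar Y)\ge\operatorname{Tr}S-n .$$
Moreover $\mathbb EZ=c^-+Y^\top(a+\mu)$, where $Y=\int_0^1\mathbb E\nabla F(r(a+\mu)+\zeta)\,dr$ belongs to $\mathcal K_F$. Since $\frac12\log\det S=\Psi(Y_0)$ and $\mu$ is arbitrary, we obtain
$$\log\mathbb E\,e^{\|F(a+w)\|^2/2}\ge\Psi(Y_0)+\tfrac12\sup_{\mu\in\mathbb R^n}\min_{Y\in\mathcal K_F}\Big\{\|c^-+Y^\top(a+\mu)\|^2-\|\mu\|^2\Big\}.$$
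The expression in braces is convex in $Y$. It is concave in $\mu$ because $\|Y\|<1$. As $\mathcal K_F$ is convex and compact, the minimax theorem allows us to exchange the supremum and the minimum. This gives the lower bound in (5). ∎

### C.3 Worst-case analysis

*Proof of Corollary 2.4.* For a sequence $\mathbf J\in\prod_t\mathcal J_t$, let $X(\mathbf J)$ be the gradient of the trajectory of the corresponding linear system. If some $X(\mathbf J)$ is not feasible, that linear system has infinite risk and the claim holds.

Otherwise, by (2), the risk of the linear system $\mathbf J$ is $D_\theta(X(\mathbf J))$. By compactness these risks have a maximum $D^*$, and the feasibility margin is uniform. By the chain rule, every gradient of the trajectory map of an admissible $\psi$ has the form $X(\mathbf J)$. So Assumption 2.1 holds. Integrating the inequality of Theorem 2.2(i) gives $\mathcal R_\theta(\psi)\le D^*$.

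If $\mathcal R_\theta(\psi)=D^*$, then $\mathbb E\,e^{\|F(w)-c\|^2/2}\ge e^{\theta D^*}$ for all $c$ in the range of $H^{1/2}$. The same holds for all $c$, because $F$ takes its values in that range. Since $\sqrt{\det G}\ge e^{-\theta D^*}$, we get $I_F(0,c)\ge1$ for all $c$. By (12) and Proposition B.3, $F$ is affine. ∎

*Proof of Corollary 2.5.* The last inequality follows from Theorem 2.3, since $\mathcal K\subset\mathcal B$. The middle one is immediate.

For the first, let $X_1=X_0+U\Delta_1V$ maximize $D_\theta$ over $\mathcal B$. Let $X_2=X_0+U\Delta_2V$ maximize $Q_\theta(\tilde x(\bar u)+X^\top\bar v,X)$ over $\mathcal B$, and let $\bar w_*$ be the maximizing noise in the definition of $Q_\theta$. Put $y=U^\top(\bar v+\bar w_*)$ and $y'=\Delta_2^\top y$. Let $\Pi$ and $\Pi'$ be the orthogonal projections on the spans of $y$ and $y'$, and define
$$\Delta^\top=\Delta_2^\top\Pi+(I-\Pi')\Delta_1^\top(I-\Pi),\qquad X=X_0+U\Delta V .$$
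The two terms of $\Delta^\top$ are contractions that act on orthogonal subspaces and have orthogonal ranges. Hence $\|\Delta\|\le1$ and $X\in\mathcal B$. We have $\Delta^\top y=\Delta_2^\top y$, so $X^\top(\bar v+\bar w_*)=X_2^\top(\bar v+\bar w_*)$. Thus $X$ also maximizes the term $Q_\theta$.

Finally,
$$\Delta^\top-\Delta_1^\top=\big(\Delta_2^\top\Pi-\Pi'\Delta_1^\top\big)-(I-\Pi')\Delta_1^\top\Pi .$$
The first term has its range in the span of $y'$, and the second has rank at most one. So $X-X_1$ has rank at most two. By Weyl's inequalities, the $(i+2)$-th largest singular value of $X_1H^{1/2}$ is at most the $i$-th largest singular value of $XH^{1/2}$. The two largest singular values contribute at most $-\frac1\theta\log(1-\kappa_{\mathcal B})$ to $D_\theta(X_1)$. Therefore
$$D_\theta(X)\ge D_\theta(X_1)-\frac1\theta\log\frac1{1-\kappa_{\mathcal B}} .$$
Applying (2) to the affine map with gradient $X$ concludes the proof. ∎
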